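\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}\,}
\newcommand{\Prob}{{\bf P}}

\begin{document}

\title{Worst-case accuracy of the chi-square test for regression on induced order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the chi-square test based on the empirical bridge of a linear regression on concomitants, with $n$ observations, $m$ regressors and a fixed number $d$ of degrees of freedom.
Errors are independent of the design and have bounded kurtosis.
Linear combinations of regressors have equivalent $L_q$ and $L_2$ norms.
The constant in these two conditions is fixed and sufficiently large.
We prove that the chi-square approximation holds uniformly over this class if and only if $q>4$ and $m=o(n^{\min(1,\,3/2-3/q)})$.
We find the exact order of the worst-case error for $2<q\le 8$, and for all $q>2$ if $d=1$.
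\end{abstract}

\section{Introduction}

Limit theorems for partial sums of regression residuals go back to MacNeill \cite{Mac}; see also Bischoff \cite{Bis} and Stute \cite{Stu}.
For sums of induced order statistics they are due to Bhattacharya \cite{Bha} and to Davydov and Egorov \cite{DE}.

Kovalevskii \cite{Kov}, extending \cite{KS1}, \cite{KS2}, found the Gaussian limit of the empirical bridge of a regression on concomitants and derived a chi-square test from it.
Chebunin and Kovalevskii \cite{CK} treated several orderings.
In \cite{Kov} and \cite{CK} the law of the regressors is fixed, two moments are assumed, and no rate is given.

We ask how far the chi-square limit of \cite{Kov} can be made uniform in the law and the number of regressors.
The statistic inverts a covariance matrix which may be singular in the limit, so an approximation of the bridge itself does not answer the question.

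The test is close to a Wald test for $d$ added regressors.
Inference with many regressors has been studied since Huber \cite{Hub}.
Cattaneo, Jansson and Newey \cite{CJN} allow $m$ to be proportional to $n$. They assume that the tested regressors stay nondegenerate after the others are projected out, and that no observation dominates.
Kuchibhotla, Rinaldo and Wasserman \cite{KRW} prove Berry--Esseen bounds under norm equivalence for all regressors, including the tested ones.
Xia et al.\ \cite{Xia} bound the size of the $F$-test when the errors or the design are close to rotation invariant.
Here the tested regressors are functions of ranks, and these assumptions may all fail.

We assume norm equivalence, with exponent $q$ and a sufficiently large constant, for the regressors of the model only. Errors have bounded kurtosis.
Uniform validity then requires more than four moments.
For $4<q<6$ there is a critical number of regressors, $n^{3/2-3/q}$, although $d$ is fixed.
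We give lower bounds and upper bounds which match in order when $q\le 8$ or $d=1$.

The cells of the test end at sample quantiles.
The usual theory of chi-square tests with random cells shows that they can be replaced by fixed ones \cite{MS}, \cite{And}, \cite{DR}.
Our upper bound relies on their randomness.
Its main step, Lemma 2, shows that the regressors can imitate a jump at only a few places, and that a sample quantile seldom falls there.
We also use the small-ball argument of Koltchinskii and Mendelson \cite{KM} and the classical Edgeworth technique \cite{BR}.

\section{Main result and corollaries}

Let $(\delta_i,\xi_i)$, $i=1,\ldots,n$, be i.i.d., where $\delta_i$ is uniform on $[0,1]$ and $\xi_i$ is a row of regressors.
The responses are $\eta_i=\xi_i\theta+e_i$.
The errors $e_i$ are i.i.d.\ and independent of the {\it design} $(\delta_i,\xi_i)_{i\le n}$, with $\E e_1=0$ and $\E e_1^2=\sigma^2\in(0,\infty)$.

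We recall the statistic of \cite{Kov}.
Arrange the rows in increasing order of $\delta_i$.
Let $X_i$ and $\widehat\varepsilon_i$ be the regressors and the least squares residuals in this order. Put
\[
\widehat\sigma^2=\frac1n\sum_{i=1}^n\widehat\varepsilon_i^{\,2},\qquad
\widehat G=\frac1n\sum_{i=1}^nX_i^TX_i,\qquad
L_n^0(t)=\frac1n\sum_{i=1}^{[nt]}X_i-\frac tn\sum_{i=1}^nX_i .
\]
The empirical bridge $Z_n^0$ is the polygon with values
\[
Z_n^0(k/n)=\frac1{\widehat\sigma\sqrt n}\Big(\sum_{i=1}^k\widehat\varepsilon_i-\frac kn\sum_{i=1}^n\widehat\varepsilon_i\Big).
\]
Fix $d\ge1$. Let $t_j=j/(d+1)$, ${\bf z}=(Z_n^0(t_1),\ldots,Z_n^0(t_d))$,
\[
Q=\Big(\min(t_j,t_l)-t_jt_l-L_n^0(t_j)\widehat G^{-1}L_n^0(t_l)^T\Big)_{j,l=1}^d,
\qquad T_n={\bf z}Q^{-1}{\bf z}^T .
\]
We set $T_n=0$ if $\widehat\sigma=0$, or if $\widehat G$ or $Q$ is not positive definite.
Corollary 1 of \cite{Kov} states that $T_n\Rightarrow\chi_d^2$ for a fixed model in which $G=\E\xi_1^T\xi_1$ exists and is nonsingular.

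Let ${\cal P}(m,q,M)$ be the class of models with at most $m$ regressors, nonsingular $G$, $\E e_1^4\le M^4\sigma^4$, and
\begin{equation}\label{equiv}
(\E|\xi_1b|^q)^{1/q}\le M\,(\E|\xi_1b|^2)^{1/2}\quad\mbox{for all columns } b.
\end{equation}
The dependence between $\delta_1$ and $\xi_1$ is arbitrary. Define
\[
D(n,m)=\sup_{{\cal P}(m,q,M)}\ \sup_x\,|\Prob(T_n\le x)-\Prob(\chi^2_d\le x)|,
\]
\[
\psi(n,m)=\min\Big\{1,\ \ n^{2/q-1/2}+\Big(\frac m{n^{3/2-3/q}}\Big)^{q/(q+2)}+\frac mn\Big\}.
\]

{\bf Theorem 1} {\em Let $d\ge1$, $q>2$, and $M\ge M_0(d,q)$. There are positive $c$, $C$, $n_0$, depending only on $d,q,M$, such that for all $n\ge n_0$ and $m\ge1$
\[
c\,\psi(n,m)\le D(n,m)\le C\,(\psi(n,m)+n^{-1/4}).
\]
If $d=1$, then also $D(n,m)\ge c\,n^{-1/4}$.}

\medskip
So $D\asymp\psi$ for $2<q\le8$ and every $d$, and $D\asymp\psi+n^{-1/4}$ for $d=1$ and every $q>2$.
We do not know whether the term $n^{-1/4}$ is needed when $d\ge2$ and $q>8$.
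This does not affect the next statement.

\medskip
{\bf Corollary 1} {\em Under the assumptions of Theorem 1, $D(n,m_n)\to0$ if and only if}
\[
q>4\quad\mbox{\em and}\quad m_n=o\big(n^{\min(1,\ 3/2-3/q)}\big).
\]

The term $m/n$ in $\psi$ comes from the bias of $\widehat\sigma^2$.
We obtain the other two terms by comparing two error laws under the same regressors, so no other choice of the reference distribution removes them.
Strictly beyond the thresholds the statistic can reduce to a single error.

\medskip
{\bf Corollary 2} {\em Let $d=1$, $q>2$, $1\le m_n=o(n)$. Suppose that $q<4$ or $m_n/n^{3/2-3/q}\to\infty$.
Then there is a sequence of laws of $(\delta_1,\xi_1)$ with $m_n$ regressors, satisfying (\ref{equiv}) with $M=M_0$, such that for every fixed error law}
\[
T_n\Rightarrow e_1^2/\sigma^2 .
\]

For example, let $e_1$ equal $2$ or $-2$ with probability $1/8$ each, and $0$ otherwise.
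Then the test of nominal level $5\%$ rejects a true model with probability tending to $25\%$.
The laws of the regressors depend on $n$, so this does not contradict \cite{Kov}.

The exponents have the following informal explanation.
A regressor equal to ${\bf 1}\{\delta\le t_1\}-t_1$ reproduces the weights of $Z_n^0(t_1)$ except on the rows between $t_1$ and the sample quantile.
If there are $\ell$ such rows, they contribute variance $\ell$.
Further regressors can be as large as $(n/\ell)^{1/q}$ on these rows, and they reduce this variance to the order
\[
\kappa(\ell)=\frac{\ell}{1+\gamma\,(n/\ell)^{2/q}},\qquad \gamma=\frac mn .
\]
One outlier contributes variance $n^{2/q}$.
It is visible when $\kappa(\ell)\le n^{2/q}$, and there are at most $\ell$ such rows with probability of order $\ell/\sqrt n$.

\section{Proof of Theorem 1}

We take $\sigma=1$ and $n$ large. Constants depend only on $d,q,M$, and $|\cdot|$ is the Euclidean norm. Put
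\[
\ell'=n^{2/q},\qquad \ell''=(\gamma^qn^4)^{1/(q+2)},\qquad \ell_*=\ell'+\ell''.
\]
Then $\psi=\min(1,\ \ell_*/\sqrt n+\gamma)$ and
\begin{equation}\label{kappa}
\frac{n^{2/q}}{\kappa(\ell)}=\frac{\ell'}{\ell}+\Big(\frac{\ell''}{\ell}\Big)^{1+2/q}.
\end{equation}

{\bf Reduction to a quadratic form.}
We return to the original order of rows.
Let $\Xi$ be the matrix with rows $\xi_i$, let $H$ be the projection onto its column space, and let $P=I-H$, $e=(e_1,\ldots,e_n)^T$.
Let ${\rm rk}_i$ be the rank of $\delta_i$. Define $n\times d$ matrices by
\[
W_{ij}=\min\{1,(nt_j-{\rm rk}_i+1)_+\}-t_j,\qquad
W^\circ_{ij}={\bf 1}\{{\rm rk}_i\le[nt_j]\}-t_j .
\]
We write $W_j$ for the columns of $W$. The definitions give
\[
{\bf z}^T=\frac{W^TPe}{\widehat\sigma\sqrt n},\qquad
\widehat\sigma^2=\frac{e^TPe}n,\qquad
nQ=(W^\circ)^TPW^\circ+O(1).
\]
Thus $T_n=e^TAe/\widehat\sigma^2$ with $A=PW(nQ)^{-1}W^TP$.
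We put $A=0$ if $\widehat G$ or $Q$ is not positive definite. So $A$ is always nonnegative definite and depends only on the design.

Let $\lambda$ be the smallest eigenvalue of $V=W^TPW$.
Since $\|W-W^\circ\|\le C$, we have $a^T(nQ)a=(1+O(\lambda^{-1/2}))\,a^TVa$ for all $a$ when $\lambda\ge1$.
Hence, if $\Xi$ has full column rank and $\lambda\ge C$,
\begin{equation}\label{sand}
(1-C\lambda^{-1/2})\,\Pi\le A\le(1+C\lambda^{-1/2})\,\Pi,
\end{equation}
where $\Pi$ is the projection of rank $d$ onto the column space of $PW$.
Also, given the design,
\begin{equation}\label{sigma}
\E\widehat\sigma^2=1-\frac{{\rm rank}\,\Xi}n,\qquad {\bf Var}\,\widehat\sigma^2\le \frac Cn .
\end{equation}

{\bf Geometry of the design.}
The statistic is invariant under invertible linear changes of regressors, so in Lemmas 1 and 2 we take $G=I$.
Let $n'=[n/2]$.

\medskip
{\bf Lemma 1} {\em There is $\alpha\in(0,1/2)$ such that, for $m\le\alpha n$, the event
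\[
\Omega'=\{\mbox{for every $b$, at least $2\alpha n$ indices $i\le n'$ satisfy }|\xi_ib|\ge|b|/2\}
\]
has probability at least $1-e^{-cn}$.}

\medskip
{\it Proof.} We argue as in \cite{KM}.
By (\ref{equiv}) and H\"older's inequality, $\Prob(|\xi_1b|\ge|b|/2)\ge p=(3/(4M^2))^{q/(q-2)}$.
The sets $\{x:|xb|\ge|b|/2\}$ are unions of two half-spaces, so their VC dimension is at most $Cm$.
The largest deviation of their empirical frequencies from their probabilities therefore has mean at most $C\sqrt{m/n}$.
For small $\alpha$, the bounded differences inequality shows that this deviation exceeds $p/2$ with probability at most $e^{-cn}$.
We also take $\alpha\le p/10$. $\Box$

\medskip
From now on $m\le\alpha n$.
For larger $m$ the upper bound is trivial, and the lower bounds follow from monotonicity of $D$ in $m$.
Let $\Omega\supset\Omega'$ be the same event with $i\le n$ in place of $i\le n'$.

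For a vector $y$, let $|y|_{(s)}$ be the smallest Euclidean norm that remains after deleting at most $s$ coordinates.
Note that $|y+y'|_{(s+s')}\le|y|_{(s)}+|y'|_{(s')}$. Define
\[
R=\max_{|a|=1}\Big(\sum_{i=1}^n|(PWa)_i|^q\Big)^{1/q},
\]
\[
B_\ell=\big\{\,|PWa|^2_{(c_1\ell)}<c_1\kappa(\ell)\ \mbox{ for some unit }a\in{\bf R}^d\big\}.
\]

{\bf Lemma 2} {\em There is $c_1>0$ such that for $\log^2n\le\ell\le\sqrt n$}
\[
\E[1+R^q/n;\ \Omega\cap B_\ell]\le C\ell/\sqrt n,\qquad \E[1+R^q/n;\ \Omega]\le C.
\]

{\it Proof.} The first two steps use only the first $n'$ rows.

{\it Step 1: few intervals carry large regressors.}
Divide $(0,1]$ into $[n/\ell]$ equal half-open intervals, called basic.
Let $\nu_I$ be the number of $i\le n'$ with $\delta_i\in I$.
Let $\Omega''$ be the event that $\Omega'$ holds and $\ell/4\le\nu_I\le2\ell$ for all basic $I$.
By Lemma 1 and Chernoff's bound, $\Prob(\Omega'')\ge1-C/n$.

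Put $S_I(b)=\sum_{i\le n'}|\xi_ib|\,{\bf 1}\{\delta_i\in I\}$ and $\Gamma_I=\sup_{|b|\le1}|S_I(b)-\E S_I(b)|$.
The Cauchy--Schwarz inequality gives $\E S_I(b)\le\sqrt{n\ell}\,|b|$.
By symmetrization, contraction, the Khintchine--Kahane inequality (see \cite{LT}) and H\"older's inequality,
\begin{align*}
\E\Gamma_I^q&\le C\,\E\Big(\sum_{i\le n'}|\xi_i|^2{\bf 1}\{\delta_i\in I\}\Big)^{q/2}
\le C\,\E\nu_I^{q/2-1}\sum_{i\le n'}|\xi_i|^q{\bf 1}\{\delta_i\in I\}\\
&\le C\,\ell^{q/2-1}\,n\,\E[|\xi_1|^q;\ \delta_1\in I].
\end{align*}
Minkowski's inequality gives $\E|\xi_1|^q\le M^qm^{q/2}$. So $\sum_I\E\Gamma_I^q\le C(m\ell)^{q/2}n/\ell$.

Call $I$ good if $\Gamma_I\le\sqrt{m\ell}\,(n/\ell)^{1/q}$, and bad otherwise.
The expected number of bad intervals is at most $C$. For good $I$ and all $b$,
\begin{equation}\label{good}
S_I(b)^2\le2n\ell^2|b|^2/\kappa(\ell).
\end{equation}

{\it Step 2: a jump can be fitted at few places.}
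Let $J_l=[t_l-n^{-1/3},t_l+n^{-1/3}]$.
Call $\tau\in J_j$ $j$-exceptional if there are points $\tau_l\in J_l$, $l\le d$, with $\tau_j=\tau$, a vector $a\in{\bf R}^d$ with $a_j=1$, and a column $b$, such that the vector
\begin{equation}\label{exc}
y_i=\sum_{l=1}^da_l({\bf 1}\{\delta_i\le\tau_l\}-t_l)-\xi_ib,\qquad i\le n',
\end{equation}
satisfies $|y|^2_{(c_2\ell)}<c_2\kappa(\ell)$.
We claim that, on $\Omega''$ and for small $c_2$, at most $2d$ good intervals contain a $j$-exceptional point.

Otherwise there are $j$-exceptional points $\tau^{(0)}<\ldots<\tau^{(d)}$ with a whole good interval between any two neighbours.
Let $a^{(s)}$, $y^{(s)}$ be the corresponding vectors.
There are $d+1$ vectors $a^{(s)}$ in ${\bf R}^d$, so $\sum_sp_sa^{(s)}=0$ for some numbers $p_s$ with $\max|p_s|=1$.
The $j$th coordinate gives $\sum_sp_s=0$.
The vector $y=\sum_sp_sy^{(s)}$ satisfies
\begin{equation}\label{small}
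|y|^2_{((d+1)c_2\ell)}<(d+1)^2c_2\kappa(\ell).
\end{equation}
It has the form $y_i=f(\delta_i)-\xi_ib$, where $f=0$ outside $\bigcup_lJ_l$ and $f(x)=\sum_sp_s{\bf 1}\{x\le\tau^{(s)}\}$ on $J_j$.
On $J_j$ this function vanishes to the left of $\tau^{(0)}$ and to the right of $\tau^{(d)}$, and it has a jump of size $1$.
Hence $|f|\ge1/2$ on some good interval $I$.

Suppose that $|\xi_ib|\le1/4$ for at least half of the rows in $I$.
Then $|y_i|\ge1/4$ for at least $\ell/8$ indices, and $|y|^2_{(\ell/16)}\ge c\ell\ge c\kappa(\ell)$.

In the opposite case $S_I(b)\ge\ell/32$, and (\ref{good}) gives $|b|^2\ge c\kappa(\ell)/n$.
On $\Omega''$ only $O(n^{2/3})$ of the first $n'$ rows lie in $\bigcup_lJ_l$.
So at least $\alpha n$ indices satisfy $|y_i|=|\xi_ib|\ge|b|/2$, and again $|y|^2_{(\ell/16)}\ge c\kappa(\ell)$.

Both cases contradict (\ref{small}) for small $c_2$. The claim follows.

{\it Step 3: sample quantiles avoid these places.}
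Let $\tau_j^*$ be the $[nt_j]$th smallest of $\delta_1,\ldots,\delta_{n-1}$.
Fix the first $n'$ rows in $\Omega''$ and a basic interval $I$ that meets $J_j$.
Condition also on the number $\nu'$ of points $\delta_{n'+1},\ldots,\delta_{n-1}$ in $I$.
The number of these points to the left of $I$ is then binomial, with $n-1-n'-\nu'$ trials and success probability bounded away from $0$ and $1$.
The event $\tau^*_j\in I$ confines it to $\nu_I+\nu'$ values.
So this event has probability at most $C(\nu_I+\nu')/\sqrt n$; for $\nu'>n/4$ this bound is trivial.
Averaging over $\nu'$ gives $C\ell/\sqrt n$.

Let $B'$ be the event that $\Omega''$ fails, or some $\tau^*_j$ lies outside $J_j$, or some $\tau_j^*$ is $j$-exceptional.
It depends only on the first $n-1$ rows.
The bound just proved, Steps 1 and 2, and Hoeffding's inequality for the events $\tau_j^*\notin J_j$ give $\Prob(B')\le C\ell/\sqrt n$.

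Take $c_1=c_2/(2d)$. Then $B_\ell\subset B'$.
Indeed, suppose that $\tau_l^*\in J_l$ for all $l$, let $a$ be as in the definition of $B_\ell$, and choose $j$ with $a_j^2\ge1/d$.
For each $l$ we have $W_{il}={\bf 1}\{\delta_i\le\tau^*_l\}-t_l$ for all $i<n$ with at most two exceptions.
So the first $n'$ coordinates of $PWa/a_j$ differ in at most $2d$ places from a vector (\ref{exc}) with $\tau_l=\tau_l^*$.
Therefore $\tau_j^*$ is $j$-exceptional.

{\it Step 4: the moment of $R$.}
The events $\Omega$ and $B_\ell$ are invariant under permutations of rows. Hence
\[
\E[R^q/n;\ \Omega\cap B_\ell]\le C\sum_{j=1}^d\E[\,|(PW_j)_n|^q;\ \Omega\cap B'].
\]
On $\Omega$ the leave-one-out formula reads $(PW_j)_n=(1-H_{nn})(W_{nj}-\xi_nb)$.
Here $b$ is the least squares coefficient of $(W_{ij})_{i<n}$ on the first $n-1$ rows.
On $\Omega$ we have $cn|b|^2\le\sum_{i<n}(\xi_ib)^2\le n$, so $|b|\le C$.
Given the first $n-1$ rows, the vector $(W_{ij})_{i<n}$ takes at most three values.
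Thus on $\Omega$
\[
|(PW_j)_n|\le1+|\xi_nb_1|+|\xi_nb_2|+|\xi_nb_3|,
\]
where $b_1,b_2,b_3$ are functions of the first $n-1$ rows with norms at most $C$.
Integrating over the last row and using (\ref{equiv}), we get the bound $C\,\Prob(B')$.
The same argument without $B_\ell$ and $B'$ proves the second inequality. $\Box$

\medskip
{\bf Approximation given the design.}

\medskip
{\bf Lemma 3} {\em Let $q>4$ and $\log^2n\le\ell\le\sqrt n$. Fix a design in $\Omega\setminus B_\ell$ and put $\omega=R^2/\kappa(\ell)$. Then, conditionally on the design,}
\[
\sup_x|\Prob(e^T\Pi e\le x)-\Prob(\chi_d^2\le x)|\le C(\omega^{1+1/q}+\ell^{-1/2}).
\]

{\it Proof.} We may assume that $\omega$ is small.
Let $u_i$ be the rows of $PWV^{-1/2}$, and let $\mu$ be the law of $S=\sum u_ie_i$.
Then $S$ has identity covariance and $e^T\Pi e=|S|^2$.
For $t\ne0$ the vector $(t\cdot u_i)_{i\le n}$ equals $|t|\,r/|r|$, where $r=PWa$ for some unit $a$.
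H\"older's inequality gives $\sum r_i^4/|r|^4\le(R^2/|r|^2)^{q/(q-2)}$, and $|r|^2\ge c_1\kappa(\ell)$. So
\begin{equation}\label{lyap}
\beta:=\sum_i|u_i|^4\le C\omega^{q/(q-2)}.
\end{equation}

There is $x_0\in(0,1)$ such that $|\E e^{{\rm i}xe_1}|\le e^{-x^2/4}$ for $|x|\le x_0$.
Let $1\le|t|\le\Theta=c\sqrt\ell$, with $c$ so small that $s=\lceil|t|^2/x_0^2\rceil\le c_1\ell$.
The $s$ coordinates of $r$ largest in absolute value have sum of squares at most $s^{1-2/q}R^2$.
The others satisfy $|t||r_i|/|r|\le x_0$ and have sum of squares at least $c_1\kappa(\ell)$. Therefore
\begin{equation}\label{cf}
|\widehat\mu(t)|\le\exp\Big(-\frac{|t|^2}{4(1+C\omega s^{1-2/q})}\Big)\le\exp(-c|t|^{4/q}),\qquad1\le|t|\le\Theta .
\end{equation}

Let $\Psi$ be the signed measure with Fourier transform
\[
\widehat\Psi(t)=e^{-|t|^2/2}\Big(1-\frac{\rm i}6\,\E e_1^3\sum_k(t\cdot u_k)^3\Big).
\]
The sum of cubes is at most $\beta^{1/2}|t|^3$ in absolute value.
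So the density of $\Psi$ is bounded in absolute value by $Ce^{-|x|^2/4}$, and Taylor's formula gives
\[
|\widehat\mu(t)-\widehat\Psi(t)|\le C\beta(|t|^4+|t|^6)e^{-|t|^2/4},\qquad|t|\le c\beta^{-1/4}.
\]
Using (\ref{cf}) for larger $|t|$, we get $\int_{|t|\le\Theta}|\widehat\mu-\widehat\Psi|\,dt\le C\beta$.

Take a fixed random vector with finite mean whose characteristic function vanishes outside the unit ball.
Divide it by $\Theta$ and call the resulting law $\Lambda$.
The density of $(\mu-\Psi)*\Lambda$ is bounded by $C\beta$.
Let $x_1=C\sqrt{\log(1/\beta)}$.
The Fuk--Nagaev inequality \cite{FN}, applied to each coordinate, gives $\Prob(|S|>x_1)\le C\beta x_1^{-4}+Ce^{-cx_1^2}\le C\beta$.
Also $|\Psi|(|x|>x_1)\le C\beta$ and $\Lambda(|x|>x_1)\le C/\Theta$.
Splitting the space at radius $2x_1$, we bound the total variation:
\[
\|(\mu-\Psi)*\Lambda\|\le C\beta\log^{d/2}(1/\beta)+C/\Theta .
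\]

The smoothing inequality \cite[Section 11]{BR} states that, if $\Lambda(|x|<h)\ge3/4$, then for every ball $B$
\[
|\mu(B)-\Psi(B)|\le C\|(\mu-\Psi)*\Lambda\|+C\sup|\Psi|(\Sigma),
\]
where $\Sigma$ runs over $2h$-neighbourhoods of spheres.
We take $h=C/\Theta$. By the Gaussian bound on the density, the last term is at most $C/\Theta$.
The correction term in the density of $\Psi$ is odd, so $\Psi$ agrees with the standard normal law on centered balls.
It remains to use (\ref{lyap}) and $q/(q-2)>1+1/q$. $\Box$

\medskip
{\bf The upper bound.}
It is trivial unless $q>4$ and $\ell_0:=\ell_*+n^{1/4}\le\sqrt n$.
Consider the numbers $\ell_k=2^k\ell_0\le\sqrt n$, $k\ge0$.
The event that $\Omega$ fails or all $B_{\ell_k}$ occur has probability at most $C\ell_0/\sqrt n$.

Let $\Omega_k\subset\Omega$ be the event that $k$ is the largest index for which $B_{\ell_k}$ fails.
Either $\Omega_k\subset B_{\ell_{k+1}}$ or $\ell_k>\sqrt n/2$.
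In both cases Lemma 2 gives $\E[1+R^q/n;\ \Omega_k]\le C\ell_k/\sqrt n$.

On $\Omega_k$ we have $\lambda\ge c_1\kappa(\ell_k)$, and (\ref{kappa}) gives $R^2/\kappa(\ell_k)\le(R^q/n)^{2/q}\ell_*/\ell_k$.
Multiplying the argument of the $\chi^2_d$ distribution function by $1+h$ changes it by $O(|h|)$.
So, by (\ref{sand}), Lemma 3 and $\kappa(\ell)\le\ell$, the conditional Kolmogorov distance between $e^TAe$ and $\chi^2_d$ on $\Omega_k$ is at most
\[
C(1+R^q/n)\big((\ell_*/\ell_k)^{1+1/q}+\kappa(\ell_k)^{-1/2}\big).
\]
Since $\ell\kappa(\ell)^{-1/2}\le\ell^{1/2}+\gamma^{1/2}n^{1/q}\ell^{1/2-1/q}$, the unconditional distance is at most
\begin{align*}
&\frac C{\sqrt n}\Big(\ell_0+\sum_k\ell_k\big((\ell_*/\ell_k)^{1+1/q}+\kappa(\ell_k)^{-1/2}\big)\Big)\\
&\qquad\le C\Big(\frac{\ell_*}{\sqrt n}+n^{-1/4}+(\gamma\,n^{1/q-1/2})^{1/2}\Big)\le C(\psi+n^{-1/4}).
\end{align*}
By (\ref{sigma}), $\Prob(|\widehat\sigma^2-1|>\gamma+n^{-1/4})\le Cn^{-1/2}$. So the same bound holds for $T_n$.

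\medskip
{\bf Unfavourable regressors.}
Let $\log^2n\le\ell\le n^{2/3}$, $J=[t_1-\ell/n,\,t_1+\ell/n]$, and $\rho=(n/\ell)^{1/q}$.
Let $\zeta_i\in[0,1]$ be i.i.d.\ with $\E\zeta_i^q\le1/n$ and $\Prob(\zeta_i\ne0)\le1/2$.
Let $g_i$ be standard normal rows of length $m-1$, absent if $m=1$.
All $\delta_i,\zeta_i,g_i$ are independent. Put
\begin{equation}\label{example}
\xi_i=\Big({\bf 1}\{\delta_i\le t_1\}-t_1+n^{1/q}\zeta_i,\ \ \rho^{{\bf 1}\{\delta_i\in J\}}\,{\bf 1}\{\zeta_i=0\}\,g_i\Big).
\end{equation}
The matrix $G$ is diagonal, with entries at least $t_1(1-t_1)$.
Since $\rho^q\Prob(\delta_1\in J)=2$, we have $\E|\xi_1b|^q\le C(q)|b|^q$.
So (\ref{equiv}) holds with a constant $M_0(d,q)$.
We take $M_0\ge2$, and large enough to admit standard normal regressors too.
On $\Omega$ we have $\Xi^T\Xi\ge cnG$, hence
\begin{equation}\label{lever}
H_{ii}\le Cn^{2/q-1}\quad\mbox{whenever }\zeta_i\ne0 .
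\end{equation}

Let $v_i=W_{i1}-({\bf 1}\{\delta_i\le t_1\}-t_1)$ and $\zeta=(\zeta_1,\ldots,\zeta_n)^T$.
The matrix $P$ annihilates the first column of $\Xi$, so
\begin{equation}\label{resid}
r:=PW_1=Pv-n^{1/q}P\zeta .
\end{equation}
Let $F$ be the event that $|\#\{i:\delta_i\le t_1\}-nt_1|\le\ell/4$, each half of $J$ contains between $\ell/2$ and $2\ell$ points, and $\zeta_i=0$ whenever $\delta_i\in J$.
On $F$ we have $v_i=0$ for $\delta_i\notin J$, and $|v|^2\le4\ell$.

\medskip
{\bf Lemma 4} {\em Fix $(\delta_i,\zeta_i)_{i\le n}$ in $F$. With conditional probability $1-o(1)$, uniformly, there is a vector $y$ such that $Py=Pv$, $|y|^2\le C\kappa(\ell)$, and $y_i=0$ whenever $\zeta_i\ne0$.}

\medskip
{\it Proof.} If $\gamma\rho^2\le1$, take $y=v$.
Otherwise $m/\ell>(n/\ell)^{1-2/q}\to\infty$.
The rows $g_i$ with $\delta_i\in J$ form a Gaussian matrix with at most $4\ell$ rows and $m-1$ columns.
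Its smallest singular value exceeds $\sqrt m/2$ with probability $1-o(1)$ \cite{DS}.
Then the shortest solution $b$ of the system $\rho g_ib=v_i$, $\delta_i\in J$, satisfies $|b|^2\le16\ell/(\rho^2m)$.

Subtract from $v$ the combination of the last $m-1$ columns of $\Xi$ with coefficients $b$, and call the result $y$.
Then $y_i=0$ if $\delta_i\in J$ or $\zeta_i\ne0$, and $y_i=-g_ib$ otherwise.
These remaining $g_i$ are independent of $b$.
So $|y|^2\le2n|b|^2\le32\ell/(\gamma\rho^2)\le64\kappa(\ell)$ with probability $1-o(1)$. $\Box$

\medskip
{\bf The lower bound $c\psi$.}
In (\ref{example}) take $\ell=\min(\ell_*,\sqrt n)$ and Bernoulli $\zeta_i$ with parameter $1/n$.
By (\ref{kappa}) and the definition of $\kappa$, we have $n^c\le\kappa(\ell)\le4n^{2/q}$.

By the local limit theorem and Chernoff's bound, the conditions on $\delta_i$ in $F$ hold with probability at least $c\ell/\sqrt n$.
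Given them, with probability at least $1/4$ exactly one $\zeta_i$ equals $1$, and its $\delta_i$ lies outside $J$.
We further require the conclusion of Lemma 4, the event $\Omega$, and the failure of $B_{\ell/\log n}$.
By Lemmas 1, 2 and 4, the resulting event $F'$ still has probability at least $c\ell/\sqrt n$.

On $F'$ we have $\lambda\ge c_1\kappa(\ell)/\log^2n\to\infty$, and $|r|\le|y|+n^{1/q}\le Cn^{1/q}$.
Let $i$ be the index with $\zeta_i=1$. By (\ref{resid}), (\ref{lever}) and $|(Hy)_i|\le H_{ii}^{1/2}|y|$,
\[
r_i=-(Hy)_i-n^{1/q}(1-H_{ii})=-(1+o(1))\,n^{1/q}.
\]
The vector $r$ lies in the range of $\Pi$, so $\Pi_{ii}\ge r_i^2/|r|^2\ge c$.
By (\ref{sand}), the matrix $A'=A/(1-\gamma)$ satisfies $A'_{ii}\ge c$ and ${\rm tr}\,A'\le C$ on $F'$.

For all $x\ge0$ and $s>0$ we have $|e^{-x/s}-e^{-x/(1-\gamma)}|\le C|s-(1-\gamma)|$. So (\ref{sigma}) gives, for any model in the class with exactly $m$ regressors,
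\begin{equation}\label{lap}
\E\exp(-T_n/2)=\E\exp(-e^TA'e/2)+O(n^{-1/2}).
\end{equation}

We compare two error laws.
The first is standard normal.
The second is the equal mixture of $N(0,1/2)$ and $N(0,3/2)$, with characteristic function $e^{-x^2/2}\cosh(x^2/4)$.
Fix a design and let $Y\sim N(0,A')$ be independent of $e$.
Then $\E\exp(-e^TA'e/2)=\E\exp({\rm i}\,Y\cdot e)$.
The value for the second law minus the value for the first equals
\[
\E e^{-|Y|^2/2}\Big(\prod_{k=1}^n\cosh(Y_k^2/4)-1\Big).
\]
This is nonnegative for every design.
On $F'$ it is at least $c$, because $Y_i^2\ge A'_{ii}$ and $|Y|^2\le10\,{\rm tr}\,A'$ hold together with probability at least $1/5$.
For either law, $\E\exp(-T_n/2)$ is within $D(n,m)$ of $\E\exp(-\chi_d^2/2)=2^{-d/2}$.
Hence $2D(n,m)\ge(c\ell-C)/\sqrt n$, and
\begin{equation}\label{low1}
D(n,m)\ge c\min(1,\ \ell_*/\sqrt n).
\end{equation}

Next take normal errors and $m$ standard normal regressors independent of $\delta_i$.
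Given $W$, the matrix $P$ is a uniformly distributed projection of rank $n-m$.
So the entries of $V-(1-\gamma)W^TW$ have mean zero and variance $O(n)$.
Since $W^TW\ge cnI$, we have $\lambda\ge cn$ with probability $1-O(1/n)$.
By (\ref{sand}) and (\ref{lap}),
\[
\E\exp(-T_n/2)=\Big(1+\frac1{1-\gamma}\Big)^{-d/2}+O(n^{-1/2}).
\]
Thus $D(n,m)\ge c\gamma-Cn^{-1/2}$. Together with (\ref{low1}) this gives $D(n,m)\ge c\psi$.

\medskip
{\bf The lower bound $cn^{-1/4}$ for $d=1$.}
Take the single regressor $\xi_i={\bf 1}\{\delta_i\le1/2\}-1/2$.
Let $\sqrt2\,e_i$ be the sum of two independent random signs.
With $v$ as above, $r=PW_1=Pv$.
The vector $v$ has $N=|\#\{i:\delta_i\le1/2\}-n/2|+O(1)$ coordinates equal to $\pm1$ and at most one equal to $\pm1/2$. The others vanish.
Hence $|r_i-v_i|\le(N+1)/n$.
Given the design, $U=r\cdot e/|r|$ has characteristic function
\[
f(t)=\prod_i\cos^2\frac{tr_i}{\sqrt2\,|r|}\ge0 .
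\]

With probability tending to one, $n^{1/3}\le N\le n^{2/3}$. The following estimates are uniform over such designs.
We have $\lambda=|r|^2\sim N$.
By (\ref{sand}) and (\ref{sigma}), $T_n\le(1+o(1))U^2$ outside an event of conditional probability $O(n^{-1/2})$.
So, for some $s_n\sim\sqrt n$,
\[
n^{1/4}\,\E\big[e^{-\sqrt n\,T_n/2}\mid\mbox{design}\big]\ge\frac{1-o(1)}{\sqrt{2\pi}}\int f(t)e^{-t^2/(2s_n)}\,dt-o(1).
\]
By the central limit theorem and $f\ge0$, the range $|t|\le|r|$ contributes at least $1-o(1)$.

With probability bounded away from zero, $\sqrt n\le N\le2\sqrt n$.
In this case let $t=2\sqrt2\,\pi|r|+x$, $|x|\le1$. Since all $2v_i$ are integers,
\[
f(t)=\prod_i\cos^2\Big(2\pi(r_i-v_i)+\frac{xr_i}{\sqrt2\,|r|}\Big).
\]
The arguments tend to zero uniformly, and their squares have a bounded sum.
So $f(t)\ge c$. Also $t^2/s_n\le C$, and these $t$ contribute an additional positive constant.

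Hence $\liminf n^{1/4}\E e^{-\sqrt n\,T_n/2}>1$, while $n^{1/4}\E e^{-\sqrt n\,\chi_1^2/2}\to1$.
The two expectations differ by at most $D(n,1)$. So $D(n,m)\ge D(n,1)\ge cn^{-1/4}$.

Theorem 1 is proved.

\section{Proof of Corollary 2}

We use the construction (\ref{example}).
Fix an integer $k$ and let $\ell=k\sqrt n$.
With probability $k/n$ let $\zeta_i$ be a uniform variable on $[0,1]$ raised to the power $k^2$, and otherwise let $\zeta_i=0$.
Then $\E\zeta_i^q\le1/n$, and Chebyshev's inequality gives $\liminf_n\Prob(F)\ge1-4/k^2$.

The assumptions imply $\ell_*/\sqrt n\to\infty$, so $\kappa(\ell)=o(n^{2/q})$ by (\ref{kappa}).
The number of nonzero $\zeta_i$ is bounded in probability, so $|H\zeta|\to0$ in probability by (\ref{lever}).
By (\ref{resid}) and Lemma 4, $|n^{-1/q}r+\zeta|\,{\bf 1}_F\to0$ in probability.

Let $\zeta_{i_0}$ be the largest coordinate of $\zeta$.
Its law converges to a law with mass $e^{-k}$ at zero.
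Given that there are $\nu\ge1$ nonzero coordinates,
\[
\E\sum_{i\ne i_0}\zeta_i/\zeta_{i_0}=\frac{\nu-1}{k^2+1},
\]
and $\E\nu=k$.
Therefore we can let $k=k_n\to\infty$ so slowly that, in probability, $|r|\to\infty$ and the distance from $-r/|r|$ to the $i_0$th coordinate vector tends to zero.
This choice does not involve the errors.

The errors are independent of the design.
So $r\cdot e/|r|+e_{i_0}\to0$ in probability, and $e_{i_0}$ has the law of $e_1$.
Since $\E e^THe/n\le\sigma^2m_n/n\to0$, we have $\widehat\sigma^2\to\sigma^2$ in probability.
Finally, $\lambda=|r|^2$, and (\ref{sand}) gives $T_n-e_{i_0}^2/\sigma^2\to0$ in probability.

Corollary 2 is proved.

\begin{thebibliography}{99}

\bibitem{And} D.W.K. Andrews, Chi-square diagnostic tests for econometric models: theory. Econometrica 56 (1988), 1419--1453.

\bibitem{Bha} P.K. Bhattacharya, Convergence of sample paths of normalized sums of induced order statistics. Ann. Statist. 2 (1974), 1034--1039.

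\bibitem{BR} R.N. Bhattacharya, R. Ranga Rao, Normal Approximation and Asymptotic Expansions. Wiley, 1976.

\bibitem{Bis} W. Bischoff, A functional central limit theorem for regression models. Ann. Statist. 26 (1998), 1398--1410.

\bibitem{CJN} M.D. Cattaneo, M. Jansson, W.K. Newey, Inference in linear regression models with many covariates and heteroscedasticity. J. Amer. Statist. Assoc. 113 (2018), 1350--1361.

\bibitem{CK} M.G. Chebunin, A.P. Kovalevskii, Asymptotics of sums of regression residuals under multiple ordering of regressors. Sib. Electron. Math. Rep. 18 (2021), 1482--1492.

\bibitem{DS} K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001, 317--366.

\bibitem{DE} Yu. Davydov, V. Egorov, Functional limit theorems for induced order statistics. Math. Methods Statist. 9 (2000), 297--313.

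\bibitem{DR} M.A. Delgado, A. Raiola, Regression model checks using data-dependent partitions. arXiv:2611.36087.

\bibitem{FN} D.Kh. Fuk, S.V. Nagaev, Probability inequalities for sums of independent random variables. Theory Probab. Appl. 16 (1971), 643--660.

\bibitem{Hub} P.J. Huber, Robust regression: asymptotics, conjectures and Monte Carlo. Ann. Statist. 1 (1973), 799--821.

\bibitem{KM} V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. (2015), 12991--13008.

\bibitem{Kov} A.P. Kovalevskii, Asymptotics of an empirical bridge of regression on induced order statistics. arXiv:1901.03920 (statement numbers refer to this version); Sib. Electron. Math. Rep. 17 (2020), 954--963.

\bibitem{KS1} A.P. Kovalevskii, E.V. Shatalin, Asymptotics of sums of residuals of one-parameter linear regression on order statistics. Theory Probab. Appl. 59 (2015), 375--387.

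\bibitem{KS2} A. Kovalevskii, E. Shatalin, A limit process for a sequence of partial sums of residuals of a simple regression on order statistics. Probab. Math. Statist. 36 (2016), 113--120.

\bibitem{KRW} A.K. Kuchibhotla, A. Rinaldo, L. Wasserman, Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.

\bibitem{LT} M. Ledoux, M. Talagrand, Probability in Banach Spaces. Springer, 1991.

\bibitem{Mac} I.B. MacNeill, Limit processes for sequences of partial sums of regression residuals. Ann. Probab. 6 (1978), 695--698.

\bibitem{MS} D.S. Moore, M.C. Spruill, Unified large-sample theory of general chi-squared statistics for tests of fit. Ann. Statist. 3 (1975), 599--616.

\bibitem{Stu} W. Stute, Nonparametric model checks for regression. Ann. Statist. 25 (1997), 613--641.

\bibitem{Xia} L. Xia, O.Y. Feng, Y. Feng, M. Xu, R.J. Samworth, Is the regression $F$-test doubly robust? arXiv:2609.39905.

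\end{thebibliography}

\end{document}
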